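\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\allowdisplaybreaks

\title{\LARGE \bf A Short Convergence Proof for Communication-Free Bearing-Only Target Localization and Circumnavigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorems of Sui and Deghat for a ring of agents that localize and circle a stationary target using bearings and no communication. Along every solution that exists for all time and meets their gain condition, the estimation and radial errors decay exponentially. The angular separations reach their prescribed values if and only if the agents are eventually in cyclic order and neighbors with a positive prescribed separation stay a positive distance apart. The rate is exponential when all prescribed separations are positive. These two conditions make the original ordering and no-collision assumption precise, and an example shows that excluding only finite-time collisions is not enough. The proof rests on one quadratic Lyapunov function for the estimator and one inequality for triangles. It uses no persistence-of-excitation, perturbation or cascade theorem.
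\end{abstract}

\section{INTRODUCTION}

An agent that must circle a target at an unknown position faces two coupled tasks: its motion depends on its estimate of the target, and the estimate improves only if it moves. When the direction to the target is all that it can sense, this is the problem of bearing-only target localization and circumnavigation (BoTLC).

For one agent, Deghat et al.\ \cite{deghat2010,deghat2014} solved the problem with a projection estimator. Its usual analysis shows that the bearing is persistently exciting and then applies a theorem of adaptive identification \cite{anderson}. A scalar estimator was proposed in \cite{cao}, and an explicit excitation bound in discrete time appears in \cite{discrete}. For several agents, spacing can be regulated by cyclic pursuit \cite{marshall,kim}. The schemes in \cite{swartling,boccia} combine localization with spacing control by means of communication, and \cite{boccia} obtains exponential convergence to a regular polygon.

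Sui and Deghat \cite{sui} removed the communication. Each agent infers its angular separation from a neighbor out of two bearings, as if both agents were already on the same circle. Their Theorems~4.1--4.3 assert exponential convergence of the estimates and radii, and asymptotic convergence of the separations. The proof imports five results, on persistent excitation \cite{anderson}, algebraic connectivity \cite{olfati}, uniform stability and perturbed systems \cite{khalil}, and cascades \cite{sontag}. We know of no other proof for this algorithm. The later papers \cite{finite,fixed}, whose full texts we have not consulted, address finite-time and fixed-time designs.

\textit{Contributions.} We prove the three theorems of \cite{sui} directly, for the same algorithm and gains, with their informal ordering and no-collision hypothesis stated as \textit{Assumption~\ref{as:order}}. Firstly, adding one range-weighted cross term to the squared estimation error gives a strict Lyapunov function. This replaces the excitation argument and needs no uniform lower bound on the range. Secondly, one inequality bounds the error of the inferred angle by the difference of two radii. This replaces the perturbation and cascade arguments, and improves asymptotic to exponential convergence when the prescribed separations are positive. Thirdly, \textit{Assumption~\ref{as:order}} is shown to be necessary, so it excludes no solution for which the conclusion of \cite{sui} holds.

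Several ingredients are borrowed. The monotonicity of the estimation error and the radial equation come from \cite{deghat2010,sui}, and the squared spacing error is also the Lyapunov function used in \cite{sui}. Cross terms are a classical way to make an energy function strict \cite{khalil,malisoff}. The triangle identity \eqref{eq:mollweide} is a complex form of Mollweide's formulas.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:proofs} contains the proof. Section~\ref{sec:example} gives the example, on which the proof does not depend, and Section~\ref{sec:end} concludes.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
\label{sec:prelim}

\subsection{Graph Theory}
There are $n\ge2$ agents on a directed ring. Throughout, $j=i+1$ (mod $n$) denotes the neighbor of agent $i$, and sums run over $i=1,\dots,n$. Expanding the squares shows that every $\bm y\in\mathbb R^n$ satisfies
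\begin{equation}\label{eq:ring}
2\sum y_i(y_j-y_i)=-\sum(y_j-y_i)^2 .
\end{equation}
If $\sum y_i=0$, then $|y_k|\le\max_i y_i-\min_i y_i\le\sum|y_j-y_i|$ for each $k$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gap}
\|\bm y\|^2\le n^2\sum(y_j-y_i)^2 .
\end{equation}

\subsection{A Useful Lemma}
A signal \emph{decays exponentially} if it is $O(e^{-\lambda t})$ as $t\to\infty$ for some $\lambda>0$. The constants may depend on the solution. Differential relations are meant almost everywhere (a.e.).

\begin{lemma}\label{lem:comp}
Let $y\ge0$ be locally absolutely continuous, with $\dot y\le-ay+f$ for $t\ge t_0$, where $a>0$ and $f$ is locally integrable. If $f$ is bounded, so is $y$. If $f$ decays exponentially, so does $y$.
\end{lemma}
\begin{proof}
Integrating $\ddt(e^{at}y)\le e^{at}f$ gives
$y(t)\le e^{-a(t-t_0)}y(t_0)+\int_{t_0}^te^{-a(t-\tau)}f(\tau)\,\mathrm d\tau$.
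\end{proof}

\subsection{Background and Notations}
The target is fixed at $\bm x\in\mathbb R^2$. Agent $i$ has position $\bm p_i$, moves by $\dot{\bm p}_i=\bm u_i$, and keeps an estimate $\hat{\bm x}_i$ of $\bm x$. For the analysis, write
\[
\bm p_i-\bm x=d_i[\cos\theta_i,\ \sin\theta_i]^\top,\qquad d_{ij}=\|\bm p_j-\bm p_i\|,
\]
with $d_i>0$ and $\theta_i$ continuous in time. The bearing to the target and its clockwise rotation by $\pi/2$ are
\[
\bm\varphi_i=-[\cos\theta_i,\ \sin\theta_i]^\top,\quad
\bar{\bm\varphi}_i=[-\sin\theta_i,\ \cos\theta_i]^\top .
\]
Agent $i$ measures $\bm\varphi_i$ and the counterclockwise angle $\psi_{ij}\in[0,2\pi)$ from $\bm\varphi_i$ to $\bm p_j-\bm p_i$. It cannot measure the angular separation $\beta_{ij}\in[0,2\pi)$, which is $\theta_j-\theta_i$ reduced modulo $2\pi$.

\subsection{Problem Statements and Assumptions}
A formation is specified by a radius $d^*>0$ and separations $\beta^*_{ij}\in[0,2\pi)$ with $\sum\beta^*_{ij}=2\pi$.

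\begin{problem}[Localization]
Drive every estimation error $\tilde{\bm x}_i=\hat{\bm x}_i-\bm x$ to zero.
\end{problem}

\begin{problem}[Circumnavigation and Formation]
Drive every radial error $\delta_i=d_i-d^*$ and every spacing error $\tilde b_i=\beta_{ij}-\beta^*_{ij}$ to zero.
\end{problem}

Assumption~2.1 of \cite{sui} asks that the agents start ``almost in order'', in such a way that no collision can develop. We use it in the following form, and only for the spacing errors.

\begin{assumption}[Order and No Collision]\label{as:order}
\mbox{}\\
(A1) $\sum\beta_{ij}(t)=2\pi$ for all sufficiently large $t$.\\
(A2) $\liminf_{t\to\infty}d_{ij}(t)>0$ whenever $\beta^*_{ij}>0$.
\end{assumption}

\begin{remark}
The proof of Lemma~4.4 in \cite{sui} uses the identity in (A1) at all times. Condition (A2) rules out unprescribed collisions in the limit $t\to\infty$. Section~\ref{sec:example} shows that the spacing theorem is false if these are allowed.
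\end{remark}

\section{THE ALGORITHM}
\label{sec:alg}
The algorithm of \cite{sui} consists of the target estimator
\begin{equation}\label{eq:est}
\dot{\hat{\bm x}}_i=k_{est}(\bm I_2-\bm\varphi_i\bm\varphi_i^\top)(\bm p_i-\hat{\bm x}_i),
\end{equation}
the inferred separation $\hat\beta_{ij}\in[-\pi,3\pi)$ given by
\begin{equation}\label{eq:angle}
\hat\beta_{ij}=\begin{cases}2\psi_{ij}+\pi,&\psi_{ij}<\pi,\\ 2\psi_{ij}-3\pi,&\psi_{ij}\ge\pi,\end{cases}
\end{equation}
and the controller
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\bm u_i&=k_c(\hat d_i-d^*)\bm\varphi_i+v_i\bar{\bm\varphi}_i,\\
v_i&=k_\omega(\alpha+\hat\beta_{ij}-\beta^*_{ij}).
\end{aligned}
\end{equation}
Here $\hat d_i=\|\bm p_i-\hat{\bm x}_i\|$, the gains $k_{est},k_c,k_\omega$ are positive, and
\begin{equation}\label{eq:gain}
\alpha-\sup_{i,\,t\ge0}|\hat\beta_{ij}(t)-\beta^*_{ij}|\ge\kappa_\alpha>0 .
\end{equation}
Any $\alpha>3\pi$ meets \eqref{eq:gain}. We need only its consequence
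\begin{equation}\label{eq:speed}
0<v_0:=k_\omega\kappa_\alpha\le v_i\le2k_\omega\alpha .
\end{equation}
A \emph{solution} is a locally absolutely continuous closed-loop trajectory along which the bearings are defined, that is, $d_i>0$ and $d_{ij}>0$. As in \cite{sui}, the convergence statements concern solutions defined for all $t\ge0$.

\section{STABILITY PROOFS}
\label{sec:proofs}
Fix a solution of \eqref{eq:est}--\eqref{eq:ctrl} on $[0,\infty)$ that satisfies \eqref{eq:gain}. We begin with two lemmas.

\begin{lemma}\label{lem:frame}
Let $r_i=\bm\varphi_i^\top\tilde{\bm x}_i$ and $s_i=\bar{\bm\varphi}_i^\top\tilde{\bm x}_i$. Then
\begin{gather}
\dot\theta_i=v_i/d_i,\quad \dot r_i=-\dot\theta_is_i,\quad \dot s_i=\dot\theta_ir_i-k_{est}s_i,\label{eq:frame}\\
\ddt\|\tilde{\bm x}_i\|^2=-2k_{est}s_i^2,\label{eq:energy}\\
\ddt|\delta_i|\le-k_c|\delta_i|+k_c\|\tilde{\bm x}_i\|.\label{eq:radial}
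\end{gather}
Moreover, $d_i$ and $\dot d_i$ are bounded.
\end{lemma}
\begin{proof}
The two components of \eqref{eq:ctrl} give $d_i\dot\theta_i=v_i$ and
\begin{equation}\label{eq:ddot}
\dot d_i=-k_c\delta_i+k_c(d_i-\hat d_i).
\end{equation}
Since $|d_i-\hat d_i|\le\|\tilde{\bm x}_i\|$, this yields \eqref{eq:radial}. Since $\bm I_2-\bm\varphi_i\bm\varphi_i^\top=\bar{\bm\varphi}_i\bar{\bm\varphi}_i^\top$ annihilates $\bm p_i-\bm x$, the estimator reads $\dot{\tilde{\bm x}}_i=-k_{est}s_i\bar{\bm\varphi}_i$. Together with $\dot{\bm\varphi}_i=-\dot\theta_i\bar{\bm\varphi}_i$ and $\dot{\bar{\bm\varphi}}_i=\dot\theta_i\bm\varphi_i$, this gives \eqref{eq:frame} and \eqref{eq:energy}. Finally, $\tilde{\bm x}_i$ is bounded by \eqref{eq:energy}, then $d_i$ by \eqref{eq:radial} and \textit{Lemma~\ref{lem:comp}}, and then $\dot d_i$ by \eqref{eq:ddot}.
\end{proof}

\begin{lemma}\label{lem:triangle}
At all times,
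\begin{gather}
d_{ij}\,|\hat\beta_{ij}-\beta_{ij}|\le\pi|d_i-d_j|,\label{eq:key}\\
\big|d_{ij}-(d_i+d_j)\sin(\beta_{ij}/2)\big|\le|d_i-d_j|.\label{eq:chord}
\end{gather}
\end{lemma}
\begin{proof}
Identify the plane with $\mathbb C$ and put $\iota=\sqrt{-1}$. Dividing $\bm p_j-\bm p_i$ by $\bm\varphi_i=-e^{\iota\theta_i}$ gives $d_{ij}e^{\iota\psi_{ij}}=d_i-d_je^{\iota\beta_{ij}}$. In both cases of \eqref{eq:angle}, $e^{\iota\hat\beta_{ij}/2}=\iota e^{\iota\psi_{ij}}$. Hence $\eta=(\hat\beta_{ij}-\beta_{ij})/2$ satisfies
\begin{equation}\label{eq:mollweide}
d_{ij}e^{\iota\eta}=(d_i+d_j)\sin\tfrac{\beta_{ij}}2+\iota(d_i-d_j)\cos\tfrac{\beta_{ij}}2 .
\end{equation}
The real part is nonnegative, so taking moduli gives \eqref{eq:chord}. Also, $\cos\eta\ge0$ and $|\eta|<3\pi/2$ force $|\eta|\le\pi/2$. Thus $2|\eta|\le\pi|\sin\eta|$, and the imaginary part gives \eqref{eq:key}.
\end{proof}

The next three results correspond to Theorems~4.1--4.3 of \cite{sui}.

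\begin{theorem}\label{thm:est}
Along every solution of \eqref{eq:est}--\eqref{eq:ctrl} on $[0,\infty)$ satisfying \eqref{eq:gain}, each $\tilde{\bm x}_i$ decays exponentially.
\end{theorem}
\begin{proof}
Drop the index $i$. By \eqref{eq:speed} and \textit{Lemma~\ref{lem:frame}}, some constant $M$ bounds both $v$ and $|\dot d-k_{est}d|$. By \eqref{eq:frame} and Young's inequality,
\begin{align*}
\ddt(d\,rs)&=vr^2-vs^2+(\dot d-k_{est}d)\,rs\\
&\ge\frac{v_0}2r^2-\Big(M+\frac{M^2}{2v_0}\Big)s^2 .
\end{align*}
Consider
\[
V=K\|\tilde{\bm x}\|^2-d\,rs,
\]
where $K\ge\sup_t d(t)$ is so large that $2Kk_{est}\ge M+M^2/(2v_0)+v_0/2$. Since $\|\tilde{\bm x}\|^2=r^2+s^2$, we have $\frac K2\|\tilde{\bm x}\|^2\le V\le\frac{3K}2\|\tilde{\bm x}\|^2$. By \eqref{eq:energy},
\begin{equation}\label{eq:Vdot}
\dot V\le-\frac{v_0}2\|\tilde{\bm x}\|^2\le-\frac{v_0}{3K}V .
\end{equation}
Hence $V$ and $\tilde{\bm x}$ decay exponentially.
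\end{proof}

\begin{theorem}\label{thm:rad}
Under the hypotheses of \textit{Theorem~\ref{thm:est}}, each $\delta_i$ decays exponentially.
\end{theorem}
\begin{proof}
Apply \textit{Lemma~\ref{lem:comp}} to \eqref{eq:radial}, using \textit{Theorem~\ref{thm:est}}.
\end{proof}

\begin{theorem}\label{thm:form}
Under the hypotheses of \textit{Theorem~\ref{thm:est}}, $\beta_{ij}\to\beta^*_{ij}$ for all $i$ if and only if \textit{Assumption~\ref{as:order}} holds. In that case the convergence is exponential provided that all $\beta^*_{ij}>0$.
\end{theorem}
\begin{proof}
By \eqref{eq:chord} and \textit{Theorem~\ref{thm:rad}},
\begin{equation}\label{eq:limchord}
d_{ij}-2d^*\sin(\beta_{ij}/2)\to0 .
\end{equation}
If $\beta_{ij}\to\beta^*_{ij}$ for all $i$, then (A2) follows from \eqref{eq:limchord}, and (A1) holds because $\sum\beta_{ij}$ is always a multiple of $2\pi$.

Conversely, assume (A1) and (A2). At least two of the $\beta^*_{ij}$ are positive. By (A2) and \eqref{eq:limchord}, the corresponding $\beta_{ij}$ eventually exceed some $\sigma>0$. By (A1), every $\beta_{ij}$ then lies in $[0,2\pi-\sigma]$ and so cannot jump. Thus, for large $t$,
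\begin{equation}\label{eq:b}
\dot{\tilde b}_i=\dot\theta_j-\dot\theta_i,\qquad\sum\tilde b_i=0 .
\end{equation}
With $c=k_\omega/d^*$, the equation $\dot\theta_i=v_i/d_i$ becomes
\begin{equation}\label{eq:h}
\begin{aligned}
\dot\theta_i&=c\alpha+c\tilde b_i+h_i,\\
h_i&=c(\hat\beta_{ij}-\beta_{ij})-\frac{v_i\delta_i}{d^*d_i}.
\end{aligned}
\end{equation}

\underline{All $\beta^*_{ij}>0$:} By \eqref{eq:key}, (A2) and \textit{Theorem~\ref{thm:rad}}, the vector $\bm h=(h_i)$ decays exponentially. By \eqref{eq:ring} and \eqref{eq:gap}, the vector $\tilde{\bm b}=(\tilde b_i)$ satisfies, for large $t$,
\begin{align}
\ddt\|\tilde{\bm b}\|^2&=-c\sum(\tilde b_j-\tilde b_i)^2+2\sum\tilde b_i(h_j-h_i)\notag\\
&\le-\frac c{n^2}\|\tilde{\bm b}\|^2+4\|\tilde{\bm b}\|\,\|\bm h\|\notag\\
&\le-\frac c{2n^2}\|\tilde{\bm b}\|^2+\frac{8n^2}c\|\bm h\|^2 .\label{eq:bdot}
\end{align}
By \textit{Lemma~\ref{lem:comp}}, $\tilde{\bm b}$ decays exponentially. This settles every formation of $n$ distinct points.

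\underline{Some $\beta^*_{ij}=0$:} This degenerate case asks two agents to merge, but \cite{sui} allows it. We apply \eqref{eq:ring} to a limit trajectory, as in LaSalle's argument. Choose $t_m\to\infty$ with $\|\tilde{\bm b}(t_m)\|\to L:=\limsup_{t\to\infty}\|\tilde{\bm b}(t)\|$. The $\dot\theta_i$ are bounded for large $t$. By the Arzel\`a--Ascoli theorem, along a subsequence,
\begin{gather*}
\theta_i(t_m+t)-\theta_i(t_m)-c\alpha t\to z_i(t),\\
\tilde{\bm b}(t_m+t)\to\bm w(t)
\end{gather*}
locally uniformly on $\mathbb R$, with Lipschitz limits. We have $\|\bm w(t)\|\le L=\|\bm w(0)\|$, and \eqref{eq:b} gives $\dot w_i=\dot z_j-\dot z_i$ and $\sum w_i=0$.

Near a time at which $w_i\ne0$, the distance $d_{ij}(t_m+\cdot)$ is bounded away from zero for large $m$. This follows from (A2) if $\beta^*_{ij}>0$, and otherwise from \eqref{eq:limchord}, since then $\beta_{ij}(t_m+\cdot)\to w_i\in(0,2\pi-\sigma]$. Hence \eqref{eq:key} and \eqref{eq:h} give $\dot z_i=cw_i$ there. On the set where $w_i=0$, we have $\dot w_i=0$ a.e. So $cw_i\dot w_i=\dot z_i\dot w_i$ a.e.\ on $\mathbb R$, and by \eqref{eq:ring},
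\[
c\,\ddt\|\bm w\|^2=2\sum\dot z_i(\dot z_j-\dot z_i)=-\sum(\dot z_j-\dot z_i)^2 .
\]
Thus $\|\bm w\|$ is nonincreasing and maximal at $0$, so it equals $L$ for $t\le0$. At almost every such $t$ all $\dot z_i$ agree, and hence so do all nonzero $w_i$. As $\sum w_i=0$, there are none. Therefore $L=0$.
\end{proof}

\begin{remark}[Target avoidance]
On any interval of existence, \eqref{eq:energy} and \eqref{eq:ddot} give $\dot d_i\ge-k_c(d_i-d^*+\|\tilde{\bm x}_i(0)\|)$. Hence
\[
d_i(t)\ge\min\{d_i(0),\ d^*-\|\tilde{\bm x}_i(0)\|\}.
\]
This recovers the guarantee of \cite[Lemma~4.2]{sui} that an agent with $\|\tilde{\bm x}_i(0)\|<d^*$ never reaches the target. The proofs above do not otherwise need that initial condition.
\end{remark}

\begin{remark}[Stability]
Let all $\beta^*_{ij}>0$, and stack all $\tilde{\bm x}_i,\delta_i,\tilde b_i$ in a vector $\bm e$. For small $\varepsilon>0$, on the set $\|\bm e\|\le\varepsilon$ the closed loop is smooth, $\sum\beta_{ij}=2\pi$, the distances $d_i,d_{ij}$ are bounded away from zero, and \eqref{eq:speed} holds with $\kappa_\alpha=\alpha/2$. On this set $M$ and $K$ can be fixed, and $\|\bm h\|$ is at most a fixed multiple of $\max_i|\delta_i|$. Integrating \eqref{eq:Vdot}, \eqref{eq:radial} and \eqref{eq:bdot} in turn gives $\|\bm e(t)\|\le Ce^{-\lambda t}\|\bm e(0)\|$ until the solution leaves the set, with $C\ge1$ and $\lambda>0$ independent of the solution. If $\|\bm e(0)\|<\varepsilon/C$, it never leaves. So the formation is locally exponentially stable, and solutions starting near it exist for all time and satisfy \textit{Assumption~\ref{as:order}}.
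\end{remark}

\section{AN EXAMPLE}
\label{sec:example}
We exhibit a solution that keeps its cyclic order and never collides, yet does not reach the formation. Take $n=3$, $d^*=k_{est}=k_c=k_\omega=1$, $\alpha=4\pi$ and
\[
(\beta^*_{12},\beta^*_{23},\beta^*_{31})=(\pi/3,\ 5\pi/6,\ 5\pi/6).
\]
Start with exact estimates and radii $(1+\varepsilon,1,1)$, where $\varepsilon>0$ is small. The estimates stay exact, so $d_1=1+\varepsilon e^{-t}$ and $d_2=d_3=1$.

Put $\xi=\theta_2-\theta_1$ and $\zeta=\theta_3-\theta_2-\pi$, and let $R$ be the rectangle $0\le\xi\le\pi/6$, $|\zeta|\le\pi/6$. Near $R$, each $d_i-d_je^{\iota\beta_{ij}}$ has positive real part. So no two agents coincide, no $\psi_{ij}$ equals $\pi$, and the dynamics are smooth. On $R$ we have $d_{23},d_{31}\ge1$, and \eqref{eq:key} and \eqref{eq:h} give, uniformly in $t\ge0$,
\[
\dot\xi=\tfrac\pi2+\zeta-\hat\beta_{12}+O(\varepsilon),\qquad
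\dot\zeta=-\xi-2\zeta+O(\varepsilon).
\]
On the sides $\zeta=\pm\pi/6$, the derivative $\dot\zeta$ points strictly inward. On $\xi=0$ we have $\psi_{12}=0$ because $d_1>d_2$, so $\hat\beta_{12}=\pi$ and $\dot\xi<0$. On $\xi=\pi/6$, \eqref{eq:key} gives $\hat\beta_{12}=\pi/6+O(\varepsilon)$, so $\dot\xi>0$.

We now use the standard shooting argument of Wa\.zewski. Fix $\zeta(0)=0$ and vary $\xi(0)\in[0,\pi/6]$. The values whose solution first leaves $R$ through $\xi=0$, and those whose solution first leaves through $\xi=\pi/6$, form two disjoint sets. Each contains an endpoint, and each is relatively open because the exits are transversal. They cannot cover the interval, so some solution remains in $R$ forever, necessarily with $0<\xi<\pi/6$.

This solution satisfies \eqref{eq:gain}, keeps its strict cyclic order and has no collision at any time. Nevertheless $\beta_{12}<\pi/6=\beta^*_{12}/2$ throughout. Hence (A2) cannot be weakened to $d_{ij}(t)>0$ for all $t$.

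\section{CONCLUDING REMARKS AND FUTURE WORK}
\label{sec:end}
For formations of distinct points, and under \textit{Assumption~\ref{as:order}}, the convergence theorems of \cite{sui} reduce to the three scalar inequalities \eqref{eq:Vdot}, \eqref{eq:radial} and \eqref{eq:bdot}. A short limit argument covers prescribed separations equal to zero.

Like \cite{sui}, we assume ordering and the absence of collisions for solutions that start far from the formation. It remains to describe all initial conditions that guarantee them.

\end{document}
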